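# The Impact of Patient Selection on the Best Attainable Bias under Within- and Between-Cluster Confounding in Normal Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered observational studies often contain only a selected part of each cluster's patients. Li, Lee, Port and Robinson showed that preference-based instrumental variable analysis withstands unmeasured within-cluster confounding when clusters are large, and that fixed effect models withstand between-cluster confounding. They suggested that their results also cover selection and drop-out. We determine how far this robustness can be extended by any estimator. We use their normal linear mixed model without measured covariates. Patients are retained according to an unknown function of their own exposure and outcome, common to all clusters, and the numbers lost from individual clusters are not recorded. Without confounding, we construct an estimator that is consistent for every such function, using two patients per cluster. With either type of confounding and no restriction on selection, every real value of the effect is compatible with the data. If at most a fraction $\varepsilon$ of patients is lost and the parameters lie in a compact set, we find the minimax asymptotic error to first order in $\varepsilon$, with its exact constant. It is the same for every cluster size from two upward. Recording one additional retention indicator per cluster restores identification.

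## 1. Introduction

When patients are clustered by facility or physician, an exposure effect can be estimated from comparisons within clusters or between them. Li, Lee, Port and Robinson [1], building on [2], derived the asymptotic bias of four methods: preference-based instrumental variable analysis (IVA), ordinary least squares (OLS), fixed effect models (FE) and linear mixed models (LMM). Their formulae favour IVA when unmeasured confounding acts within clusters, and FE or LMM when it acts between clusters. Their Discussion adds that selection bias and selective drop-out fall under the same results, since both can be expressed through omitted variables.

On this reading, selection that depends only on a patient's own exposure and outcome resembles a within-cluster confounder. One might then expect IVA, or an improvement of it, to remove the bias in large clusters. Selection is known to bias the standard instrumental variable estimator [3–5], but those results leave open what a better use of clustered data could achieve.

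In this study, we answer that question in the normal model of [1]. We show that (a) selection alone can be removed, although not by the four methods; (b) selection combined with either type of confounding cannot be removed by any method based on the retained patients, unless selection is further restricted; and (c) the smallest attainable worst-case error can be calculated and does not decrease with the cluster size. As an illustration, we use the variance parameters from the simulations in [1]. Outcome-dependent loss of 10.7% of patients, with no confounder at all, moves the large-cluster limit of IVA from $0.7$ to $-0.006$.

## 2. Confounders and Selection

We observe $Z_{ij}=(T_{ij},Y_{ij})'$, a continuous exposure and a continuous outcome, for patients $j=1,\dots,n$ in independent clusters $i=1,\dots,m$. As in [1], $W_{ij}$ and $B_i$ denote unmeasured within- and between-cluster confounders.

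A patient with value $z$ is retained with probability $s(z)$. The function $s:\mathbb R^2\to[0,1]$ is unknown, measurable, not almost everywhere zero, and the same in every cluster. It may be discontinuous, as with an eligibility threshold. Each cluster contributes $n$ independent draws from its retained patients. This describes a study that recruits a fixed number of patients per facility, or replaces those who drop out, and does not record how many each facility lost.

We write $E_0$ for expectation before selection and $E$ for expectation in the observed data. The *loss fraction* is $E_0\{1-s(Z)\}$. For a $2\times2$ covariance matrix $A$, let $\operatorname{sl}(A)=A_{12}/A_{11}$ be its regression slope.

## 3. Methods

### 3.1 The Four Standard Methods

Let $\Sigma_w^*$ and $\Sigma_b^*$ be the within- and between-cluster covariance matrices of the retained patients, and let $n\ge2$. The within-cluster sample covariance has mean $\Sigma_w^*$, and the cluster average has covariance $\Sigma_b^*+\Sigma_w^*/n$. Hence, by the law of large numbers, each of the four estimators converges as $m\to\infty$ to

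$$\beta^*(\lambda)=\operatorname{sl}(\Sigma_w^*+\lambda\Sigma_b^*).$$

Here $\lambda=0$ for FE, $\lambda=1$ for OLS and $\lambda=n$ for IVA. For LMM, $\lambda=\sigma_{\chi e}^2/\{\sigma_{\chi e}^2+(n-1)\sigma_{de}^2\}\in(0,1)$, where we assume, as in [1], that the estimated error and intercept variances have positive limits $\sigma_{\chi e}^2$ and $\sigma_{de}^2$. We put $\beta^*(\infty)=\operatorname{sl}(\Sigma_b^*)$.

### 3.2 Cluster-Mate Regression

We propose a fifth method, based on regressing one patient on another from the same cluster. With $D$ denoting the Jacobian, define

$$\rho(z)=E(Z_{i2}\mid Z_{i1}=z),\qquad r(z)=z-\rho(z),$$
$$J=E\{D\rho(Z_{i1})\},\qquad V=E\{r(Z_{i1})r(Z_{i1})'\}.$$

Fix an integer $k\ge1$ and divide the plane into a grid of squares of side $\delta=m^{-1/(2k+4)}$. In a square $Q$ with centre $z_Q$, let $f(z)$ be the vector of monomials of degree at most $k$ in $(z-z_Q)/\delta$. Call $Q$ *usable* if it contains some $Z_{i1}$ and the average of $f(Z_{i1})f(Z_{i1})'$ over those points has smallest eigenvalue at least $1/\log m$.

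In each usable square, regress $Z_{i2}$ on $f(Z_{i1})$ by least squares to obtain $\hat\rho$, and put $\hat r(z)=z-\hat\rho(z)$. Summing over the $i$ for which $Z_{i1}$ lies in a usable square, set

$$\hat J=\frac1m\sum D\hat\rho(Z_{i1}),\qquad \hat V=\frac1m\sum\hat r(Z_{i1})\hat r(Z_{i1})',\qquad \hat\Omega=\hat V^{-1}\hat J .$$

The estimator is $\hat\beta_S=-\hat\Omega_{12}/\hat\Omega_{22}$, taken to be zero if undefined.

## 4. Bias in the Presence of Selection

### 4.1 True Models

Before selection, the data follow the true models of [1] with intercepts as the only measured covariates:

$$T_{ij}=\alpha_0+a_i+W_{ij}'\alpha_w+B_i'\alpha_b+\epsilon^t_{ij},$$
$$Y_{ij}=\beta_0+\beta T_{ij}+b_i+W_{ij}'\beta_w+B_i'\beta_b+\epsilon^y_{ij}.$$

The terms $a_i,b_i,\epsilon^t_{ij},\epsilon^y_{ij},W_{ij},B_i$ are independent and normal. The first four have positive variances $\sigma_a^2,\sigma_b^2,\sigma_t^2,\sigma_y^2$. Thus $Z_{ij}=M_i+e_{ij}$, with $M_i\sim N(\mu,\Sigma_b)$ and $e_{ij}\sim N(0,\Sigma_w)$. The parameter $\xi=(\mu,\Sigma_w,\Sigma_b)$ ranges over the open set $\Xi\subset\mathbb R^8$ on which both matrices are positive definite. We call $(\xi,s)$ a *configuration*, and put

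$$\Sigma=\Sigma_w+\Sigma_b,\qquad \Omega=\Sigma_w^{-1}\Sigma_b\Sigma_w^{-1}.$$

We consider three scenarios.

* **Scenario W.** Only $W$ may be present. Then $\beta=\operatorname{sl}(\Sigma_b)$.
* **Scenario B.** Only $B$ may be present. Then $\beta=\operatorname{sl}(\Sigma_w)$.
* **No confounding.** Neither is present.

Every $\xi\in\Xi$ arises in scenario W and also in scenario B. Indeed, let $S$ be the required covariance of $(T,Y-\beta T)$ at the confounded level, with correlation $\varrho$. One standard normal confounder with loadings $(|\varrho|S_{11})^{1/2}$ and $\operatorname{sgn}(\varrho)(|\varrho|S_{22})^{1/2}$ produces $S_{12}$ and leaves positive error variances.

When there is no confounding, let $X$ and $R$ be $T$ and $Y-\beta T$ centred under $E_0$. Changing coordinates to $(X,R)$ lowers every slope by $\beta$ and makes $\Sigma_w$ and $\Sigma_b$ diagonal. It turns $\Omega$ into $\operatorname{diag}(g_1,g_2)$, where $g_1=\sigma_a^2/\sigma_t^4$ and $g_2=\sigma_b^2/\sigma_y^4$. In the original coordinates,

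$$\Omega=\begin{pmatrix}g_1+\beta^2g_2&-\beta g_2\\-\beta g_2&g_2\end{pmatrix},\qquad\text{so that}\qquad \beta=-\frac{\Omega_{12}}{\Omega_{22}}.\tag{1}$$

We also write

$$\tau^2=(\sigma_a^2+\sigma_t^2)(\sigma_b^2+\sigma_y^2),\qquad \kappa(\lambda)=\sigma_y^2+\frac{\lambda\sigma_t^2\sigma_b^2}{\sigma_t^2+\lambda\sigma_a^2}.$$

### 4.2 Asymptotic Bias

Table 1 summarizes the results. All proofs are in the Appendix.

| Unmeasured confounder | Any $s$ | Loss fraction at most $\varepsilon$ | $s\ge s_0>0$ |
|---|---|---|---|
| None | $\hat\beta_S$ is consistent | $\hat\beta_S$ is consistent | error $O_p(m^{-1/2+\eta})$ |
| $W$ only, or $B$ only | every real $\beta$ fits the data | limiting error $\varepsilon\max_KC+o(\varepsilon)$ | error of exact order $1/\log m$ |

**Table 1.** Attainable accuracy with $m$ clusters of fixed size $n\ge2$. The first row holds at each configuration, with $k$ large enough for the given $\eta>0$. The errors in the second row are minimax over a compact parameter set $K$. The function $C$ is defined in (2).

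The following lemma states exactly what the retained patients reveal. Let $\phi_A$ be the $N(0,A)$ density, and let $h$ be the probability density proportional to $s(z)\phi_{\Sigma_w}(z-\mu)$.

**Lemma 1.** *For every configuration, $Z_{ij}$ has finite moments of all orders, and $\rho$ has a real analytic version whose derivatives of each positive order are bounded. The matrix $V$ is invertible, and*
$$\Omega=V^{-1}J.$$
*For any $n\ge2$, two configurations give the same distribution of the data if and only if they have the same $h$ and the same $\Omega$.*

#### 4.2.1 When No Unmeasured Confounders Exist

We first examine the four standard methods.

**Proposition 1.** *Suppose there is no confounding.*

*(a) Let $s(z)=\exp\{-(z-\mu)'\Lambda(z-\mu)/2\}$ with $\Lambda$ positive semidefinite. The retained data are then normal, with $\Sigma_w^*=(\Sigma_w^{-1}+\Lambda)^{-1}$ and $\Sigma_b^*=\Sigma_w^*\Omega\Sigma_w^*$. If $S$ denotes $\Sigma_w^*$ in the coordinates $(X,R)$, then*

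$$\beta^*(\lambda)-\beta=\frac{S_{12}}{S_{11}}\left\{1+\frac{\lambda g_2\det S}{S_{11}+\lambda(g_1S_{11}^2+g_2S_{12}^2)}\right\}.$$

*(b) There are retention functions with loss fraction $\varepsilon$ for which, as $\varepsilon\to0$ and uniformly in $\lambda\in[0,\infty]$,*

$$|\beta^*(\lambda)-\beta|\ge\{1+o(1)\}\,\frac{\kappa(\lambda)}{2\tau}\,\varepsilon\log(1/\varepsilon).$$

In part (a), the absolute bias increases with $\lambda$ whenever $S_{12}\neq0$. FE is then the least biased method, followed by LMM, OLS and IVA, and IVA becomes worse as clusters grow. Under a within-cluster confounder, by contrast, IVA is the least biased and improves with $n$.

Cluster-mate regression removes the bias.

**Theorem 1.** *Suppose there is no confounding and $n\ge2$. For every retention function $s$, $\hat\beta_S\to_p\beta$ as $m\to\infty$. If $s$ is bounded away from zero, then for every $\eta>0$,*
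$$\hat\beta_S-\beta=O_p\big(m^{-k/(2k+4)+\eta}\big).$$

No smoothness of $s$ is needed, and the exponent $k/(2k+4)$ approaches $1/2$ as $k$ increases.

#### 4.2.2 When Within- or Between-Cluster Confounders Exist

Fix scenario W or scenario B, and suppose the analyst knows which one holds. Let $K\subset\Xi$ be a nonempty compact set equal to the closure of its interior. For $0<\varepsilon<1$, define

$$\operatorname{Risk}_{m,n}(\varepsilon)=\inf_{\hat\beta}\ \sup_{(\xi,s)}E|\hat\beta-\beta| .$$

The infimum is over all estimators. The supremum is over configurations with $\xi\in K$ and loss fraction at most $\varepsilon$.

For a polynomial $q$ on $\mathbb R^2$ of degree at most two, with Hessian $H$, define

$$\ell_\xi(q)=\begin{cases}(1,0)\,(\Sigma_wH\Sigma_b+\Sigma_bH\Sigma_w)\,(-\beta,1)'\big/\Sigma_{b,11}&\text{in scenario W},\\[2pt](1,0)\,\Sigma_wH\Sigma_w\,(-\beta,1)'\big/\Sigma_{w,11}&\text{in scenario B}.\end{cases}$$

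Maximizing over such polynomials that are not constant, put

$$C(\xi)=\max_q\frac{|\ell_\xi(q)|}{E_0|q(Z)-E_0q(Z)|}.\tag{2}$$

**Theorem 2.** *In either scenario, the following hold.*

*(a) For every configuration and every real $\tilde\beta$, some configuration in the same scenario has effect $\tilde\beta$ and gives the same distribution of the data for all $m$ and $n$. Here neither $K$ nor a bound on the loss is imposed.*

*(b) There is a number $\omega(\varepsilon)$, not depending on $m$ or $n$, such that $\operatorname{Risk}_{m,n}(\varepsilon)\ge\omega(\varepsilon)$ for all $m,n$, and*
$$\lim_{m\to\infty}\operatorname{Risk}_{m,n}(\varepsilon)=\omega(\varepsilon)\qquad\text{for every }n\ge2.$$

*(c) The function $C$ is continuous and positive, and*
$$\omega(\varepsilon)=\varepsilon\max_{\xi\in K}C(\xi)+o(\varepsilon)\qquad\text{as }\varepsilon\to0 .$$

*(d) At a point $\xi$ with no confounding,*
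$$C(\xi)=\frac{\pi}{2\tau}\left(\sigma_y^2+\frac{\sigma_t^2\sigma_b^2}{\sigma_a^2}\right)\ \text{ in scenario W},\qquad C(\xi)=\frac{\pi\sigma_y^2}{2\tau}\ \text{ in scenario B}.$$

Part (d) gives the limiting constant as $K$ shrinks to an unconfounded point. These constants are $\pi\kappa(\infty)/(2\tau)$ and $\pi\kappa(0)/(2\tau)$. By Proposition 1(b), if $K$ contains an unconfounded point, the worst-case bias of the four methods can be improved by a factor of order at least $\log(1/\varepsilon)$. By Theorem 2, no estimator goes below $\omega(\varepsilon)$, however large the clusters are.

The lower bound remains valid if the overall loss fraction is known to equal $\varepsilon$. Multiplying $s$ by a constant below one raises the loss without changing the data.

The constructions for Theorem 2 let $s$ approach zero in the tails. Excluding this restores consistency, but only at a logarithmic rate.

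**Theorem 3.** *Fix $s_0\in(0,1)$ and $n\ge2$. In either scenario, the minimax value of $E|\hat\beta-\beta|$ over $\xi\in K$ and $s_0\le s\le1$ lies between $c_1/\log m$ and $c_2/\log m$ for all large $m$, for some constants $c_1,c_2>0$.*

#### 4.2.3 When Losses Are Recorded

**Proposition 2.** *Let $n\ge2$. Suppose that in each cluster we also observe whether one further patient, drawn independently before selection, is retained. Then $\xi$ is identified for every $s$. Hence $\beta$ is identified in scenario W and in scenario B.*

## 5. A Numerical Example

We take the simulation values of [1], namely $\beta=0.7$, $\sigma_a=0.3$ and $\sigma_b=\sigma_t=\sigma_y=1$, and remove all confounders. Patients with extreme outcomes are more likely to be lost:
$$s(t,y)=\exp\{-0.05\,(y-E_0Y)^2\}.$$
Before selection $Y$ has variance $2.5341$, so the loss fraction is $1-1.25341^{-1/2}=0.107$. Table 2 follows from Proposition 1(a) and Theorem 1.

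| Cluster-mate | FE | OLS | IVA, $n=20$ | IVA, $n=200$ | IVA, $n\to\infty$ |
|---|---|---|---|---|---|
| 0.700 | 0.636 | 0.583 | 0.223 | 0.028 | −0.006 |

**Table 2.** Limits of the estimators as $m\to\infty$, calculated from the formulae. The LMM limit lies between those of FE and OLS.

The retained data are exactly normal, so they also arise from scenario W with no selection and $\beta=-0.006$. Consequently, *every* estimator that is consistent under within-cluster confounding converges to $-0.006$ here, and no model check can reveal the error.

At the original parameter values, Theorem 2(d) gives $C=12.9$ in scenario W and $C=1.06$ in scenario B. For small losses, the unavoidable error is thus about twelve times larger if one must allow for within-cluster confounding than if one must allow for between-cluster confounding.

## 6. Discussion

In the model studied here, within-cluster confounding, between-cluster confounding and selection can each be removed when present alone. The effect is then $\operatorname{sl}(\Sigma_b)$, $\operatorname{sl}(\Sigma_w)$ or $-\Omega_{12}/\Omega_{22}$, respectively. Without further restrictions, no two can be removed together. For the two confounders this follows from the representation in Section 4.1, and for the other pairs from Theorem 2(a). Selected data can sometimes be written in omitted-variable form, as [1] suggests. However, Proposition 1(a) shows that a purely patient-level mechanism then produces confounding at both levels. In practice, Proposition 2 gives a reason to record losses separately for each cluster.

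Previous studies examined selection bias in particular instrumental variable estimators [3, 4]. The closest is that of Elwert and Segarra [5], who obtained exact biases for the instrumental variable and OLS estimators in linear normal models with an observed instrument. Corrections for fixed effect models use a known truncation rule [6] or observed selection indicators [7]. Shadow-variable and self-censoring methods [8, 9] also use missingness indicators, and Proposition 2 is a version of their idea for a latent cluster effect. For unclustered normal data, unknown truncation is studied in [10], and logarithmic minimax rates under bounded selection in [11, 12]. Theorem 3 adapts the tail argument behind those rates. To our knowledge, the identity $\Omega=V^{-1}J$ and the conclusions of Theorems 1 and 2 are new.

Several ingredients are borrowed. Selection on a response is known to alter only the base measure of an exponential tilt model [13, 14], although there the tilt is a function of observed covariates. The proof of Lemma 1 uses the posterior cumulant identity behind Tweedie's formula [15]. The ratio in (1) resembles the reverse regression used in control outcome calibration [16]. Bounding bias through two indistinguishable models is standard in robust statistics [17]. Here the two models must agree on the joint law of an arbitrarily large cluster, while selection acts on one patient at a time. Theorem 1 shows that, without confounding, such models cannot have different effects.

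Our positive results rely on normality, a constant effect and a retention function common to all clusters. The lower bounds hold in any larger model. The estimator attaining Theorem 2(b) uses $K$ and $\varepsilon$ and is not designed for computation. We have not determined whether the exact rate $m^{-1/2}$ is attainable in Theorem 1.

## Appendix: Derivations

We omit the cluster index where possible. The letter $c$ denotes positive constants that may change from line to line.

### A.1 Proof of Lemma 1

Let $\theta=\Sigma_w^{-1}(M-\mu)$, which is $N(0,\Omega)$. Put $\psi(\theta)=\log\int h(z)e^{\theta'z}dz$ and $\bar s(M)=\int s(z)\phi_{\Sigma_w}(z-M)dz$. We have
$$\phi_{\Sigma_w}(z-M)=\phi_{\Sigma_w}(z-\mu)\exp\{\theta'(z-\mu)-\theta'\Sigma_w\theta/2\}.$$
Hence the density of a retained patient given $\theta$, and the retention rate of the cluster, are

$$p(z\mid\theta)=h(z)e^{\theta'z-\psi(\theta)},\qquad \bar s(M)=\bar s(\mu)\,e^{\psi(\theta)-\theta'\mu-\theta'\Sigma_w\theta/2}.\tag{3}$$

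In particular, $(h,\Omega)$ determines the distribution of the data for every $n$.

*Moments.* The function $\psi$ is convex. It is bounded below by a linear function, by Jensen's inequality, and above by a quadratic, because $\bar s\le1$. For a unit vector $u$ it follows that
$$E(e^{u'Z}\mid\theta)=e^{\psi(\theta+u)-\psi(\theta)}\le e^{c(1+|\theta|^2)}.$$
Markov's inequality gives $E(|Z|^j\mid\theta)\le c_j(1+|\theta|^2)^j$. Thus all moments of $Z$ are finite, and $\nabla\psi(\theta)=E(Z\mid\theta)$ grows at most quadratically.

*The identity.* The function $L(z)=Ee^{\theta'z-\psi(\theta)}$ is an everywhere finite Laplace transform, so it is positive and real analytic. The density of $Z_1$ is $p=hL$. The conditional density of $\theta$ given $Z_1=z$ is proportional to

$$\exp\{\theta'z-\psi(\theta)-\theta'\Omega^{-1}\theta/2\}.\tag{4}$$

The derivatives of $\log L$ at $z$ are the cumulants of (4). Also, $\rho(z)=E\{\nabla\psi(\theta)\mid z\}$ by conditional independence.

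The function (4) and its gradient in $\theta$ are integrable, so the gradient integrates to zero. This gives $z-\rho(z)-\Omega^{-1}E(\theta\mid z)=0$, and therefore

$$\nabla\log L(z)=E(\theta\mid z)=\Omega r(z),\qquad D\rho(z)=I-\Omega^{-1}\operatorname{Var}(\theta\mid z).\tag{5}$$

Since $Er(Z_1)=0$, the law of total variance gives $E\operatorname{Var}(\theta\mid Z_1)=\Omega-\Omega V\Omega$. Substituting in (5) yields $J=V\Omega$.

For $u\ne0$, the function $u'E(\theta\mid z)$ has derivative $\operatorname{Var}(u'\theta\mid z)>0$ in direction $u$. Its level sets are therefore Lebesgue null. As $Z_1$ has a density, $u'\Omega V\Omega u>0$, so $V$ is invertible.

*Bounded derivatives.* We use Theorem 5.1 of [18]. It states that if a probability density is a log-concave function times $\phi_\Omega$, then for $j\ge1$ the $j$th absolute central moment of any linear form is at most its value under $\phi_\Omega$. Applied to (4), it bounds every cumulant of order at least two uniformly in $z$. By (5), the derivatives of $\rho$ of each positive order are bounded.

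*Identification.* The law of $(Z_1,Z_2)$ determines $\rho$ on a set of positive measure, and hence everywhere by analyticity. It therefore determines $\Omega=V^{-1}J$. By (5) it determines $L$ up to a constant factor, and so determines the probability density $h=p/L$. ∎

### A.2 Proof of Proposition 1

(a) Here $h$ is the $N(\mu,\Sigma_w^*)$ density. By (3), $Z$ given $\theta$ is $N(\mu+\Sigma_w^*\theta,\Sigma_w^*)$, which gives $\Sigma_b^*$. In the coordinates $(X,R)$ this matrix is $S\operatorname{diag}(g_1,g_2)S$. Thus

$$\beta^*(\lambda)-\beta=\frac{S_{12}\{1+\lambda(g_1S_{11}+g_2S_{22})\}}{S_{11}+\lambda(g_1S_{11}^2+g_2S_{12}^2)},$$

which rearranges to the stated formula.

(b) Work in the coordinates $(X,R)$, so that $\mu=0$. Suppose $d=1-s\le\nu\le1/2$, and put $\gamma=E_0\{d(Z)(1+|Z|^2)\}$, which is $O(\nu)$. If $E_0F(e)=0$, then

$$E\{F(e)\mid M\}=-\frac{E_0\{d(Z)F(e)\mid M\}}{1-E_0\{d(Z)\mid M\}},$$

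and the denominator lies in $[1-\nu,1]$. Apply this to $F(e)=e$ and $F(e)=ee'-\Sigma_w$.

The shift $x=E(e\mid M)$ satisfies $|x|\le2E_0(d|e|\mid M)\le c\nu$. Before selection, $(M,e)$ given $Z$ is normal with linear mean and constant variance, so $E_0\{d(1+|M|^2+|e|^2)\}\le c\gamma$. In particular, $E|x|^2=O(\nu\gamma)$. Since $\Sigma_w^*=E(ee')-E(xx')$ and $\Sigma_b^*=\operatorname{Var}(M+x)$, we obtain

$$\Sigma_w^*=\Sigma_w-E_0\{d\,(ee'-\Sigma_w)\}+O(\nu\gamma),$$
$$\Sigma_b^*=\Sigma_b-E_0\{d\,(Me'+eM')\}+O(\nu\gamma).$$

Conditioning on $Z$ shows that these two expectations equal $\Sigma_wH\Sigma_w$ and $\Sigma_bH\Sigma_w+\Sigma_wH\Sigma_b$, where
$$H=\Sigma^{-1}E_0\{d\,(ZZ'-\Sigma)\}\Sigma^{-1}=O(\gamma).$$
The matrices $\Sigma_w$ and $\Sigma_b$ are diagonal, and $H_{12}=E_0(dXR)/\tau^2$. Hence, as $\nu\to0$ and uniformly in $\lambda$,

$$\beta^*(\lambda)-\beta=-\kappa(\lambda)E_0(dXR)/\tau^2+O(\nu\gamma).$$

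Now let $d=\sqrt\varepsilon$ where $X$ and $R$ both exceed $t$ standard deviations, and $d=0$ elsewhere. Choose $t$ so that this quadrant has probability $\sqrt\varepsilon$. The loss fraction is then $\varepsilon$, and $t^2\sim\frac12\log(1/\varepsilon)$. Finally, $E_0(dXR)\ge\varepsilon t^2\tau$, whereas $\nu\gamma=O(\varepsilon^{3/2}t^2)$. ∎

### A.3 Proof of Theorem 1

Write $\tilde O(x_m)$ for a quantity that is $O_p(m^\eta x_m)$ for every $\eta>0$. Put $\zeta_i=Z_{i2}-\rho(Z_{i1})$. Because all moments are finite, $\max_i|Z_{i1}|$ and $\bar v=\max_iE(|\zeta_i|^2\mid Z_{i1})$ are $\tilde O(1)$. The number of occupied squares is therefore $\tilde O(\delta^{-2})$.

*Usable squares.* Let $Q$ be usable and contain $N_Q$ of the points $Z_{i1}$. Let $\rho_Q$ be the Taylor polynomial of $\rho$ of degree $k$ at $z_Q$. By Lemma 1, $|\rho-\rho_Q|\le c\delta^{k+1}$ and $|D\rho-D\rho_Q|\le c\delta^k$ on $Q$. If $\Pi_Q$ is the least squares projection in $Q$, then

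$$\sum_{Z_{i1}\in Q}|(\hat\rho-\rho_Q)(Z_{i1})|^2\le cN_Q\delta^{2k+2}+2|\Pi_Q\zeta|^2.$$

Given all the $Z_{i1}$, the $\zeta_i$ are independent and centred. So $|\Pi_Q\zeta|^2$ has conditional mean at most $\bar v\dim f$. By the eigenvalue condition, every polynomial $P$ of degree at most $k$ satisfies

$$\sup_Q\,(|P|^2+|DP|^2)\le\frac{c\log m}{\delta^2N_Q}\sum_{Z_{i1}\in Q}|P(Z_{i1})|^2.$$

Apply this to $P=\hat\rho-\rho_Q$ and sum over the usable squares:

$$\frac1m\sum_{\text{usable}}\big(|\hat\rho-\rho|^2+|D\hat\rho-D\rho|^2\big)(Z_{i1})=\tilde O\Big(\delta^{2k}+\frac1{m\delta^4}\Big)=\tilde O(\delta^{2k}).$$

Let $u_m$ be the probability that $Z_{11}$ lies in an unusable square. By the Cauchy–Schwarz inequality, the omitted points contribute $O_p(u_m^{1/2})$ to the sample averages of $D\rho$ and $rr'$. The full sample averages are within $O_p(m^{-1/2})$ of $J$ and $V$. A second use of that inequality gives

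$$|\hat J-J|+|\hat V-V|=\tilde O(\delta^k)+O_p(u_m^{1/2}).\tag{6}$$

*Unusable squares for general $s$.* Almost surely, $Z_{11}$ is a Lebesgue point $z$ of $p$ with $p(z)>0$. The square containing such a point has probability $\{p(z)+o(1)\}\delta^2$, and $m\delta^2\to\infty$. After rescaling, the conditional law of $Z_1$ in that square tends to the uniform law in total variation.

Given $Z_{11}=z$, the average of $ff'$ in the square therefore converges in probability to its positive definite value under the uniform law. Dominated convergence gives $u_m\to0$.

*Unusable squares when $s\ge s_0$.* Now $p$ is within a factor $1/s_0$ of $\phi_\Sigma(\cdot-\mu)$. A square of probability at least $(\log m)^2/m$ lies within distance $c\sqrt{\log m}$ of $\mu$. Since $\delta\sqrt{\log m}\to0$, the density $p$ varies by a bounded factor on it. The conditional mean of $ff'$ there has smallest eigenvalue at least $c$.

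By the Chernoff bound for $N_Q$ and Hoeffding's inequality for the entries of $ff'$, such a square is unusable with probability $O(e^{-c(\log m)^2})$. There are at most $m$ such squares.

The remaining squares have total probability $O\{(\log m)^3/(m\delta^2)\}$. To see this, take a disc of radius $O(\sqrt{\log m})$ carrying probability at least $1-1/m$, and note that it meets $O(\delta^{-2}\log m)$ squares. Thus $u_m=O\{\delta^{2k+2}(\log m)^3\}$.

Both conclusions now follow from (6), Lemma 1 and (1). ∎

### A.4 Proof of Theorem 2

Let $q$ have degree at most two and Hessian $H$, with $\Sigma_w^{-1}-H$ positive definite. Define $\xi^q$ by letting $N(\mu^q,\Sigma_w^q)$ have density proportional to $e^{q(z)}\phi_{\Sigma_w}(z-\mu)$, and setting $\Sigma_b^q=\Sigma_w^q\Omega\Sigma_w^q$. Thus $\Sigma_w^q=(\Sigma_w^{-1}-H)^{-1}$.

By Lemma 1, two configurations give the same distribution of the data exactly when, for some such $q$,

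$$\tilde\xi=\xi^q\qquad\text{and}\qquad\tilde s=se^{-q}\ \text{ almost everywhere}.\tag{7}$$

We call them *equivalent*. At $t=0$, the derivatives of $\Sigma_w^{tq}$ and $\Sigma_b^{tq}$ are $\Sigma_wH\Sigma_w$ and $\Sigma_wH\Sigma_b+\Sigma_bH\Sigma_w$. Hence, uniformly over $K$ as the coefficient norm $\|q\|$ tends to zero,

$$\beta(\xi^q)-\beta(\xi)=\ell_\xi(q)+O(\|q\|^2).\tag{8}$$

**Part (a).** Choose a positive definite $G$ with $\operatorname{sl}(G)=\tilde\beta$. In scenario B, put $A=G$. In scenario W, put $A=\Omega^{-1/2}(\Omega^{1/2}G\Omega^{1/2})^{1/2}\Omega^{-1/2}$, so that $A\Omega A=G$.

For large $t$, the matrix $H=\Sigma_w^{-1}-(tA)^{-1}$ is positive definite. With $q(z)=(z-\mu)'H(z-\mu)/2$, the function $se^{-q}$ is a valid retention function. Moreover $\Sigma_w^q=tA$, so $\beta(\xi^q)=\tilde\beta$.

**Part (b).** Let $\mathcal P$ be the set of configurations with $\xi\in K$ and loss fraction at most $\varepsilon$. Define

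$$\omega(\varepsilon)=\tfrac12\sup\{|\beta(\xi)-\beta(\tilde\xi)|:(\xi,s),(\tilde\xi,\tilde s)\in\mathcal P\text{ are equivalent}\}.$$

An estimator has the same distribution under equivalent configurations. The triangle inequality gives $\operatorname{Risk}_{m,n}(\varepsilon)\ge\omega(\varepsilon)$.

For the converse, give $\{s:0\le s\le1\}$ the weak-star topology of $L^\infty$, in which it is compact and metrizable. Normal densities are continuous in $L^1$ as functions of their parameters. The loss fraction is therefore continuous in $(\xi,s)$. Since $\varepsilon<1$ excludes $s=0$, the set $\mathcal P$ is compact.

Enumerate the pairs $(A_l,A_l^\dagger)$ of rectangles with rational corners, and let $F_l=\Pr(Z_1\in A_l,Z_2\in A_l^\dagger)$. Write $M=\mu+\Sigma_b^{1/2}U$ with $U$ standard normal. For fixed $U$, the ratio $\int_As(z)\phi_{\Sigma_w}(z-M)dz/\bar s(M)$ is continuous on $\mathcal P$. By bounded convergence, so is each $F_l$.

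Put $\|F-\tilde F\|=\sum_{l\ge1}2^{-l}|F_l-\tilde F_l|$, which vanishes exactly for equivalent configurations. Let $\omega_x$ be half the largest difference in $\beta$ between members of $\mathcal P$ with $\|F-\tilde F\|\le x$. By compactness, $\omega_x\downarrow\omega(\varepsilon)$ as $x\downarrow0$.

The empirical frequencies satisfy $E\|\hat F-F\|\le m^{-1/2}$. Let $\hat\beta$ be the midpoint of the range of $\beta$ over those members of $\mathcal P$ within distance $m^{-1/4}$ of $\hat F$, or zero if there are none. The endpoints of this range are semicontinuous in $\hat F$, so $\hat\beta$ is measurable.

With probability at least $1-m^{-1/4}$, the true configuration is among those members, and then $|\hat\beta-\beta|\le\omega_{2m^{-1/4}}$. Since $\beta$ is bounded on $K$, the worst-case risk of $\hat\beta$ is at most $\omega(\varepsilon)+o(1)$.

**Part (c).** The ratio in (2) is unchanged by rescaling $q$ or adding a constant to it. It is jointly continuous in $\xi$ and in $q$ on the unit sphere of polynomials without constant term. So the maximum is attained and $C$ is continuous.

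The maps $H\mapsto\Sigma_wH\Sigma_w$ and $H\mapsto\Sigma_wH\Sigma_b+\Sigma_bH\Sigma_w$ are injective on symmetric matrices, because the trace inner product of any $H\neq0$ with its image is positive. They are therefore onto. Thus $\ell_\xi\neq0$ and $C>0$.

*Lower bound.* Take an interior point $\xi$ of $K$ and a maximizer $q$ in (2), normalized so that $E_0q=0$ and $E_0|q|=2$. Its positive and negative parts satisfy $E_0q_+=E_0q_-=1$, and $|\ell_\xi(q)|=2C(\xi)$. Fix $\eta\in(0,1)$ and put $t=(1-\eta)\varepsilon$. By (7), the configurations

$$(\xi,\ e^{-tq_-})\qquad\text{and}\qquad(\xi^{tq},\ e^{-tq_+})$$

are equivalent. Since $1-e^{-x}\le x$, their loss fractions are at most $t$ and $t\{1+o(1)\}$. Both therefore belong to $\mathcal P$ for small $\varepsilon$.

By (8), their effects differ by $2tC(\xi)+O(t^2)$. Let $\varepsilon\to0$ and then $\eta\to0$. As interior points are dense in $K$, we obtain $\liminf\omega(\varepsilon)/\varepsilon\ge\max_KC$.

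*Upper bound.* Let $\varepsilon_j\to0$. Take equivalent pairs with parameters $\xi_j,\tilde\xi_j\in K$ and losses at most $\varepsilon_j$, related by $q_j$ as in (7). Passing to a subsequence, assume that $\xi_j\to\xi$ and that $\tilde\xi_j$ converges.

Both retention functions are at most one, so (7) forces $s_j\le e^{-(q_j)_-}$ and $\tilde s_j\le e^{-(q_j)_+}$. Consequently,

$$E_{0,\xi_j}\{1-e^{-(q_j)_-}\}\le\varepsilon_j,\qquad E_{0,\tilde\xi_j}\{1-e^{-(q_j)_+}\}\le\varepsilon_j.\tag{9}$$

The nonconstant coefficients of $q_j$ converge, because they are continuous functions of $(\xi_j,\tilde\xi_j)$. The constant term is bounded, since otherwise one of the expectations in (9) would tend to one along a subsequence. By (9), every limit point of $q_j$ has zero positive and negative parts. Hence $t_j=\|q_j\|\to0$ and $\tilde\xi_j\to\xi$.

Pairs with $t_j=0$ have equal effects and can be ignored. Along a further subsequence, $q_j/t_j\to q\ne0$. Dividing (9) by $t_j$ and applying Fatou's lemma gives

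$$\liminf\varepsilon_j/t_j\ge\max(E_0q_+,E_0q_-)>0.$$

On the other hand, (8) gives $|\beta(\tilde\xi_j)-\beta(\xi_j)|/t_j\to|\ell_\xi(q)|$, and

$$|\ell_\xi(q)|\le C(\xi)\,(E_0|q|+|E_0q|)=2C(\xi)\max(E_0q_+,E_0q_-).$$

So $\limsup|\beta(\tilde\xi_j)-\beta(\xi_j)|/\varepsilon_j\le2\max_KC$ along this subsequence. Starting from pairs that realize $\limsup\omega(\varepsilon)/\varepsilon$ proves the upper bound.

**Part (d).** Use the coordinates $(X,R)$, in which $\Sigma_w$ and $\Sigma_b$ are diagonal. Then $\ell_\xi(q)=\kappa H_{12}$, with $\kappa=\kappa(\infty)$ in scenario W and $\kappa=\kappa(0)$ in scenario B. Here $H_{12}$ is the coefficient of $XR$ in $q$.

The functions $1,X,R,X^2,R^2$ are all orthogonal to $\operatorname{sgn}(XR)$ under $E_0$. Therefore

$$E_0|q-E_0q|\ge|E_0\{(q-E_0q)\operatorname{sgn}(XR)\}|=|H_{12}|\,E_0|XR|=\frac{2\tau}{\pi}|H_{12}|,$$

with equality for $q=XR$. Thus $C(\xi)=\pi\kappa/(2\tau)$. ∎

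### A.5 Proof of Theorem 3

*Lower bound.* Take an interior point $\xi$ of $K$ and a quadratic form $q$ in $z-\mu$ with $\ell_\xi(q)\ne0$. Put $t=c_0/\log m$. Compare $(\xi,\sqrt{s_0})$ with $(\xi^{tq},\tilde s)$, where $\tilde s$ is $\sqrt{s_0}\,e^{-tq}$ clipped to $[s_0,1]$. Both are admissible for large $m$.

In both configurations, the density of an observed patient is at most $1/s_0$ times its density before selection. We can therefore choose $A$, independently of $c_0$, so that a patient falls outside the disc $\{|z-\mu|^2\le A\log m\}$ with probability $O(m^{-2})$. Next choose $c_0$ so small that no clipping occurs on this disc.

The variable $\theta$ has the same law in both configurations. Given $\theta$, the two laws of a patient conditioned on the disc coincide, by (3). The total variation distance between the two samples is thus at most $mn\cdot O(m^{-2})\to0$.

By (8), the effects differ by at least $c/\log m$. For any estimator, the larger of the two risks is at least half this difference times one minus the total variation distance.

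*Upper bound.* The density of $(Z_1',Z_2')'$ is within a factor $s_0^{-2}$ of a normal density with covariance

$$\Gamma=\begin{pmatrix}\Sigma&\Sigma_b\\\Sigma_b&\Sigma\end{pmatrix}.$$

Its moment generating function $G$ therefore satisfies
$$|\log G(u)+\log G(-u)-u'\Gamma u|\le4\log(1/s_0).$$
The empirical version of $G(u)$ has relative variance at most $s_0^{-6}e^{u'\Gamma u}/m$. This is $O(m^{-1/2})$, uniformly over $K$, when $|u|^2=c\log m$ with $c$ small.

Fix ten directions whose quadratic forms determine a symmetric $4\times4$ matrix. By Chebyshev's inequality, with probability $1-O(m^{-1/2})$ the empirical values at $\pm u$ in these directions are all within a factor two of the true values. On that event we estimate $\Gamma$ with error $O(1/\log m)$. Project the estimate onto the compact set of values of $\Gamma$ allowed by $K$. On this set $\beta$ is a bounded Lipschitz function of $\Gamma$, so the resulting estimator has risk $O(1/\log m)$. ∎

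### A.6 Proof of Proposition 2

Let $I$ be the additional retention indicator. Given $M$, it has mean $\bar s(M)$ and is independent of the observed patients. By (3),

$$\Pr(I=1\mid Z_1=z)\,L(z)=\bar s(\mu)\,Ee^{\theta'(z-\mu)-\theta'\Sigma_w\theta/2}=c\exp\{(z-\mu)'(\Omega^{-1}+\Sigma_w)^{-1}(z-\mu)/2\}.$$

Lemma 1 identifies $\Omega$ and $L$, so the left side is known on a set of positive measure. Its logarithm is a quadratic polynomial, whose coefficients determine $\mu$ and $\Omega^{-1}+\Sigma_w$. This identifies $\Sigma_w$, and then $\Sigma_b=\Sigma_w\Omega\Sigma_w$. ∎
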